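# Exact first-order gain from sparse regulators in the assisted graphical model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks are commonly estimated through the precision matrix of expression data. The assisted graphical model (AGM) of Fan et al brings regulators into this task, but its known error rate is that of the graphical Lasso and shows no benefit from them. In this study, we compute the benefit to first order. We assume normal expressions, sub-Gaussian regulators, well-conditioned covariance matrices, and sparse linear regulation with independent errors.

First, consider a sparse graph with $p$ genes and $s/2$ edges, and $n\gg(s+p)\log p$ subjects. We determine the leading Frobenius error of the optimally tuned AGM when few regulation coefficients are weak and no gene has an exceptional variance profile. For unit variances, strong edges, and average degree bounded below, its squared error is asymptotically $\max_j\{r_j^2+(1-r_j)^2\}$ times that of the optimally tuned graphical Lasso. Here $r_j$ is the fraction of the variance of gene $j$ explained by the regulators.

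Second, consider graphs of degree at most $d$, precision matrices with diagonal at most one, and squared canonical correlations between expressions and regulators in $[\rho,1-\rho]$. Under growth conditions that allow $p\gg n$, the minimax squared Frobenius risk is asymptotically $\{\rho^2+(1-\rho)^2\}\,2pd\log(p/d)/n$ when $o(pd)$ coefficients are weak. The factor in braces becomes one, its value without regulators, once $d+1$ regulators per gene and $pd$ weak coefficients are allowed.

**Keywords:** assisted analysis; exact minimax risk; gene expression; graphical model

## 1 | INTRODUCTION

Network analysis describes how genes act together. In its conditional form, two genes are linked if they remain dependent after adjustment for all others. For an expression vector $\mathbf y\sim\mathcal N(0,\Sigma)$ of length $p$, the links are the $s$ nonzero off-diagonal entries of $\Theta^0=\Sigma^{-1}$. A standard estimate is the graphical Lasso,$^{1,2}$ which applies the map

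$$
\mathcal G(M,\lambda)=\operatorname*{argmax}_{\Theta\succ0}\{\log\det\Theta-\operatorname{tr}(M\Theta)-\lambda\|\Theta^-\|_1\}\tag{1}
$$

to the sample covariance matrix. Here $\Theta^-$ is the off-diagonal part of $\Theta$.

Many studies also record $q$ regulators, such as copy numbers or methylation levels, on the same $n$ subjects. Fan et al$^3$ proposed the assisted graphical model (AGM), which uses them to modify the input of (1). Their Theorem 1 gives the Frobenius rate $\sqrt{(s+p)\log p/n}$, under conditions that include $q^4/n\to0$. The graphical Lasso has the same rate without regulators.$^{4,5}$ The theorem therefore leaves open whether assistance helps, by how much, and whether another method could extract more from it.

Related work does not settle these questions. Oracle inequalities$^6$ and minimax rates$^7$ are available for expression data alone, but they hold up to constant factors, and the gain from assistance turns out to be a constant factor. Covariate-adjusted graphical models$^{8,9}$ target the precision matrix of the regression errors, which is a different parameter. A later assisted method$^{10}$ links the graphs with and without regulators. We know of no result that gives the optimal gain for $\Theta^0$.

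The closest techniques come from linear regression. Van de Geer$^{11}$ showed that the noiseless Lasso governs the prediction error when the penalty is sufficiently large. Bellec$^{12}$ identified a noise barrier at small penalties, and Bellec and Kuchibhotla$^{13}$ approximated regularized estimates by penalized quadratic problems. Exact minimax constants are known for sparse normal means$^{14}$ and sparse regression.$^{15}$ We borrow from all of these ideas.

In this article, we prove two results for sparse linear regulation with independent errors. Theorem 1 gives the leading error of the AGM at its best tuning, provided that the graph is sparse enough for Frobenius consistency, few regulation coefficients are weak, and no gene has an exceptional variance profile. It permits $q\gg n$ and needs no irrepresentable condition. Theorem 2 concerns all estimators over a class of graphs with a degree bound, and permits $p\gg n$. It gives the exact minimax gain when weak coefficients are rare, and shows that sufficiently many of them remove the gain.

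Section 2 states the results and Section 3 discusses their limits. All proofs are in the Appendices. The study is theoretical and reports no new numerical experiments.

## 2 | METHODS

The data are $n$ independent copies of $(\mathbf x,\mathbf y)$, where

$$
\mathbf y=\mathbf u+\mathbf w,\qquad \mathbf u=B^{0\top}\mathbf x,\qquad B^0\in\mathbb R^{q\times p}.
$$

The corresponding data matrices are $X,Y,U,W$. All means are taken to be zero. Write $\Sigma_x$, $A$, and $D$ for the covariance matrices of $\mathbf x$, $\mathbf u$, and $\mathbf w$, and put $\ell=\log(npq)$.

For a matrix $M$, $M_j$ is its $j$th column. The norms $\|M\|_2$, $\|M\|_\infty$, $\|M\|_1$, and $\|M\|_{L_1}$ are the spectral norm, largest absolute entry, sum of absolute entries, and largest absolute column sum. The trace inner product is $\langle\cdot,\cdot\rangle$.

### 2.1 | Estimating the covariance matrix

Following Fan et al,$^3$ let $\hat B$ be a global minimizer of

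$$
\frac1{2n}\|Y-XB\|_F^2+\sum_{i,j}P(b_{ij}),\qquad P(t)=\mu\int_0^{|t|}\Big(1-\frac z{a\mu}\Big)_+dz,\tag{2}
$$

where $P$ is the minimax concave penalty$^{16}$ and $a>1$ is fixed. With $\hat U=X\hat B$ and $\hat W=Y-\hat U$, define

$$
S=\frac{Y^\top Y}n,\qquad \bar S=\frac{\hat U^\top\hat U+\hat W^\top\hat W}n,\qquad S_\alpha=(1-\alpha)S+\alpha\bar S,\quad 0\le\alpha\le1.
$$

### 2.2 | AGM estimation

For $\lambda>0$, the AGM estimate and its noiseless counterpart are

$$
\hat\Theta_{\alpha,\lambda}=\mathcal G(S_\alpha,\lambda),\qquad \Theta_\lambda=\mathcal G(\Sigma,\lambda).
$$

Both exist and are unique, because their inputs are positive semidefinite with (almost surely) positive diagonal.$^{17}$ The graphical Lasso is the case $\alpha=0$.

Assistance shrinks the cross-products of $U$ and $W$, which are pure noise. With $r_j=A_{jj}/\Sigma_{jj}$, the remaining noise level is

$$
v_\alpha=\max_j\ \Sigma_{jj}^2\{1-2\alpha(2-\alpha)r_j(1-r_j)\}.\tag{3}
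$$

It is nonincreasing in $\alpha$, and $v_0/2\le v_1\le v_0$.

### 2.3 | Statistical properties

Put

$$
m=s+p,\qquad L=\log(p^2/m),\qquad \delta_n=\sqrt{mL/n},\qquad \lambda_\alpha=\sqrt{2v_\alpha L/n}.
$$

Limits are taken as $n\to\infty$.

**Condition 1.**—The vectors $\mathbf x$ and $\mathbf w$ are independent, and $\mathbf y\sim\mathcal N(0,\Sigma)$. For a constant $\tau>1$, the eigenvalues of $\Sigma$ and $\Sigma_x$ lie in $[1/\tau,\tau]$, and $E\exp(\mathbf t^\top\mathbf x)\le\exp(\tau\|\mathbf t\|_2^2/2)$ for all $\mathbf t$.

**Condition 2.**—Each column of $B^0$ has at most $k$ nonzero entries, where $k\ge1$ and $k\ell/n\to0$. In (2), $\mu=C_0\sqrt{\ell/n}$. At most $\omega$ entries of $B^0$ are *weak*, meaning that $0<|b^0_{ij}|<C_1\mu$. The constants $C_0,C_1$ are sufficiently large and depend only on $(\tau,a)$.

**Condition 3.**—$L\to\infty$, $\delta_n\to0$, and $pk+\omega\ell=o(mL)$.

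**Condition 4.**—For each $\epsilon>0$,

$$
\min_i\ \#\{j:|A_{ii}-A_{jj}|+|D_{ii}-D_{jj}|\le\epsilon\}\ \ge\ p\,e^{-o(L)}.
$$

Condition 4 says that no gene has an exceptional variance profile. It holds, for example, if the pairs $(A_{jj},D_{jj})$ take finitely many values, each shared by a fixed fraction of the genes.

**Theorem 1.**—*Assume Conditions 1 to 3.*

*(a) Fix $\epsilon>0$. For nonrandom $\alpha\in[0,1]$ and $\lambda\ge(1+\epsilon)\lambda_\alpha$ with $\lambda=O(\sqrt{L/n})$,*

$$
\|\hat\Theta_{\alpha,\lambda}-\Theta^0\|_F\le\{1+o_P(1)\}\|\Theta^0\|_2^2\,\lambda\sqrt s+O_P\Big(\sqrt{\frac{s+pk+\omega\ell}n}\Big).
$$

*(b) If Condition 4 also holds, then*

$$
\sup_{0\le\alpha\le1}\Big|\inf_{\lambda>0}\|\hat\Theta_{\alpha,\lambda}-\Theta^0\|_F-\inf_{\lambda\ge\lambda_\alpha}\|\Theta_\lambda-\Theta^0\|_F\Big|=o_P(\delta_n).
$$

The first infimum in (b) is taken for the realized data, so no tuning rule can improve on it. The second is nonrandom and involves the regulators only through $n/v_\alpha$. In this sense, assistance replaces the sample size $n$ by $nv_0/v_\alpha$, which is at most $2n$.

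For strong edges, the error can be evaluated. Let $\mathcal A_0$ be the support of $\Theta^0$, including the diagonal. Let $Z^0$ be the entrywise sign of its off-diagonal part, and $\theta_{\min}$ its smallest nonzero off-diagonal magnitude. Define

$$
\Delta^*=\operatorname*{argmin}_{\Delta=\Delta^\top}\Big\{\tfrac12\langle\Delta,\Sigma\Delta\Sigma\rangle+\langle Z^0,\Delta\rangle+\sum_{(i,j)\notin\mathcal A_0}|\Delta_{ij}|\Big\}.
$$

**Corollary 1.**—*Assume Conditions 1 to 4, $p=O(s)$, and $\theta_{\min}/(\|\Theta^0\|_{L_1}^2\sqrt{L/n})\to\infty$. Then $\tau^{-4}s\le\|\Delta^*\|_F^2\le\tau^4s$ and, uniformly in $\alpha$,*

$$
\inf_{\lambda>0}\|\hat\Theta_{\alpha,\lambda}-\Theta^0\|_F^2=\{1+o_P(1)\}\frac{2v_\alpha L}n\|\Delta^*\|_F^2 .
$$

*Thus $\alpha=1$ is asymptotically optimal. If all $\Sigma_{jj}=1$, then*

$$
\frac{\inf_{\alpha,\lambda}\|\hat\Theta_{\alpha,\lambda}-\Theta^0\|_F^2}{\inf_\lambda\|\hat\Theta_{0,\lambda}-\Theta^0\|_F^2}=\max_j\{r_j^2+(1-r_j)^2\}+o_P(1).\tag{4}
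$$

**Remark 1. Comparison with the original theorem.**—For bounded $k$ and $\omega=0$, part (a) gives the rate $\sqrt{(sL+p)/n}$ in place of $\sqrt{(s+p)\log p/n}$. It requires $\log q=o(n)$ in place of $q^4=o(n)$. Large $q$ matters: since $\operatorname{tr}A\le\tau q$, the right side of (4) tends to one whenever $q=o(p)$. The two sets of assumptions are not nested. Fan et al$^3$ allow merely uncorrelated $\mathbf x$ and $\mathbf w$ and general penalties, and they bound the columns of $B^0$ in $\ell_1$ norm.

**Remark 2. Strength of regulation.**—The gain in (4) is largest when regulators explain half of the variance. This agrees qualitatively with Example 2 of Fan et al,$^3$ where moderate regulation helped more than either low or high regulation.

### 2.4 | Minimax risk

We next allow arbitrary estimators. Fix $\rho\in(0,1/2)$. Let $\mathcal P$ consist of the models satisfying Conditions 1 and 2 for which

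- every row of $\Theta^0$ has at most $d$ nonzero off-diagonal entries, where $d\ge1$;
- $\theta^0_{jj}\le1$ for all $j$, which fixes the scale;
- $\rho\Sigma\preceq A\preceq(1-\rho)\Sigma$.

The last requirement places the squared canonical correlations of $\mathbf y$ with $\mathbf x$ in $[\rho,1-\rho]$. Denote $\inf_{\hat\Theta}\sup_{\mathcal P}E\|\hat\Theta-\Theta^0\|_F^2$ by $\mathcal M_{XY}$ when estimators may use $(X,Y)$, and by $\mathcal M_Y$ when they may use only $Y$. Put

$$
\psi_n=\frac{2pd\log(p/d)}n,\qquad \nu=\rho^2+(1-\rho)^2 .
$$

**Condition 5.**—$q\ge p$, $\ell=O(\log(p/d))$, $dk\sqrt{\ell/n}\to0$, $k=o(d\log(p/d))$, and $\omega/(pd)\to\kappa\in[0,\infty]$.

**Theorem 2.**—*Under Condition 5, the unassisted benchmark is $\mathcal M_Y=\{1+o(1)\}\psi_n$, and the following hold.*

*(a) If $\kappa=0$, then $\mathcal M_{XY}=\{\nu+o(1)\}\psi_n$.*

*(b) If $k\ge d+1$, then*

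$$
\liminf\frac{\mathcal M_{XY}}{\psi_n}\ge\nu+(1-\nu)\min(\kappa,1).
$$

*In particular, for $k\ge d+1$, the ratio $\mathcal M_{XY}/\mathcal M_Y$ tends to $\nu$ if and only if $\kappa=0$, and it tends to one if $\kappa\ge1$.*

Conditions 3 and 4 are not needed here, and $p$ may grow almost exponentially in $n$ when $d$ and $k$ are bounded. Part (b) shows that a restriction on weak coefficients is necessary for every method. Such coefficients cannot be detected, yet they can carry part of an edge.

### 2.5 | Computation

The upper bounds in Theorem 2 come from the following procedure.

1. For each $j$, minimize $\|\boldsymbol\theta\|_1$ subject to $\|S\boldsymbol\theta-\mathbf e_j\|_\infty\le C_2\sqrt{\ell/n}$, where $C_2$ is a large constant. Use zero if the program is infeasible. Stack the solutions as columns, and let $\tilde\Theta$ be a nearest symmetric matrix in the norm $\max_j(\|M_j\|_1+\sqrt d\,\|M_j\|_2)$.
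2. Form $T_\alpha=2\tilde\Theta-\tilde\Theta S_\alpha\tilde\Theta$.
3. Soft-threshold the off-diagonal entries of $T_\alpha$ at $t=\sqrt{2(v+\epsilon)\log(p/d)/n}$, and truncate all entries to $[-1,1]$.

The assisted version uses $(\alpha,v)=(1,\nu)$, and the unassisted version uses $(\alpha,v)=(0,1)$. For fixed $\epsilon>0$, the maximum risk is at most $\{v+\epsilon+o(1)\}\psi_n$, provided that $\kappa=0$ in the assisted case. Step 1 combines constrained $\ell_1$ minimization$^{18}$ with a symmetrization in the manner of Yuan.$^{19}$ Step 2 is the debiasing formula of Janková and van de Geer,$^6$ applied to $S_\alpha$.

## 3 | DISCUSSION

Under the conditions above, regulators are worth at most a doubling of the sample size. The AGM realizes the gain described by (3), and a debiased version attains the minimax constant when weak coefficients are rare.

Some questions remain open. Theorem 1 requires $p=o(n)$, and our result for $p\gg n$ concerns the debiased estimate, which uses knowledge of $\rho$ and $d$. For $0<\kappa<1$, we have bounds but not the exact constant. We analyze the global minimizer of (2), although any algorithm satisfying the conclusions of Lemma 1 below can replace it. Finally, we do not show that cross validation attains the infimum in Theorem 1.

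## APPENDIX A

## PROOF OF THEOREM 1

Statements hold for all large $n$, and $C$ denotes a constant that may change between occurrences. "With high probability" means with probability $1-O(e^{-4\ell})$. By Bernstein's inequality and $\ell=o(n)$, any $O(p^2+pq)$ averages of $n$ independent centered variables with bounded subexponential norms are, with high probability, all at most $C\sqrt{\ell/n}$ in magnitude.

Since $\mathbf u$ and $\mathbf w$ are independent with a normal sum, both are normal by Cramér's decomposition theorem. With $H=\hat B-B^0$, direct expansion gives $S_\alpha=\Sigma+N_\alpha+\alpha R$, where

$$
N_\alpha=\frac{U^\top U+W^\top W+(1-\alpha)(U^\top W+W^\top U)}n-\Sigma,
$$

$$
R=\frac{(U-W)^\top XH+H^\top X^\top(U-W)+2H^\top X^\top XH}n.\tag{A1}
$$

Write $\mathcal T_t$ for entrywise soft-thresholding at level $t$.

### A.1 | The regression step

Bounds of the following type are familiar for concave penalties.$^{16,20}$ We prove the version needed here.

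**Lemma 1.**—*Under Conditions 1 and 2, there is an event $\Omega$ of high probability on which*

$$
\max_j\|H_j\|_1\le Ck\sqrt{\ell/n},\qquad \max_j\|XH_j\|_2^2\le Ck\ell .
$$

*Moreover, $E\{(\|H\|_F^2+\|XH\|_F^2/n)\mathbf 1_\Omega\}\le C(pk+\omega\ell)/n$.*

*Proof.* We use the matrix deviation inequality.$^{21}$ If $\Xi$ has $n$ independent isotropic rows with bounded sub-Gaussian norm and $\mathcal K$ is a bounded set, then with probability at least $1-2e^{-t^2}$,

$$
\sup_{z\in\mathcal K}\big|\|\Xi z\|_2-\sqrt n\|z\|_2\big|\le C\{w(\mathcal K)+t\sup_{z\in\mathcal K}\|z\|_2\},
$$

where $w$ is the Gaussian width. Take $\Xi=X\Sigma_x^{-1/2}$, $\mathcal K=\Sigma_x^{1/2}\{h:\|h\|_1\le1\}$, and $t=2\sqrt\ell$. Together with Bernstein's inequality, this gives an event $\Omega$ of high probability on which

$$
\|Xh\|_2/\sqrt n\ge\tau^{-1/2}\|h\|_2-C\sqrt{\ell/n}\,\|h\|_1\quad\text{for all }h,\tag{A2}
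$$

$\|X^\top W\|_\infty/n\le C\sqrt{\ell/n}$, and $\max_j\|W_j\|_2^2\le2\tau n$. Until $C_0$ and $C_1$ are chosen, $C$ depends only on $(\tau,a)$.

Fix $j$. Let $h=H_j$ and $z=X^\top W_j/n$. Let $\mathcal I$ be the support of $B^0_j$, and $\omega_j$ its number of weak entries. Put

$$
\pi=\sum_{i\notin\mathcal I}\min\Big(1,\frac{|h_i|}{a\mu}\Big),\qquad \mathcal E^2=\frac{\|Xh\|_2^2}n+a\mu^2\pi .
$$

The penalty satisfies $\frac12a\mu^2\min\{1,|t|/(a\mu)\}\le P(t)\le\frac12a\mu^2$. Comparing the objective at $\hat B_j$ and $B_j^0$ therefore gives both $\pi\le k+2\tau/(a\mu^2)$ and

$$
\mathcal E^2/2\le z^\top h+\sum_{i\in\mathcal I}\{P(b^0_{ij})-P(\hat b_{ij})\}.\tag{A3}
$$

The first bound makes $(k+\pi)\ell/n$ as small as we wish when $C_0$ is large. Splitting coordinates at magnitude $a\mu$ gives

$$
\|h_{\mathcal I^c}\|_1\le\sqrt\pi\|h\|_2+a\mu\pi,\qquad \|h_{\mathcal I}\|_1\le\sqrt k\|h\|_2.\tag{A4}
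$$

Substitution in (A2) yields $\|h\|_2\le C\mathcal E$. Since $\|z\|_\infty\le C\mu/C_0$, (A4) also gives

$$
z^\top h\le C\|z_{\mathcal I}\|_2\,\mathcal E+C\mathcal E^2/C_0 .
$$

Each summand in (A3) is at most $a\mu^2/2$, and is positive only if $|\hat b_{ij}|<a\mu$. For an entry that is not weak, this forces $|h_i|\ge(C_1-a)\mu$. The sum is thus at most $a\mu^2\omega_j/2+C\mathcal E^2/(C_1-a)^2$.

Choosing $C_0$ and $C_1$ large, we obtain

$$
\mathcal E^2\le C(\|z_{\mathcal I}\|_2^2+\omega_j\mu^2)\le Ck\ell/n .
$$

Hence $\pi\le Ck$, and (A4) bounds $\|h\|_1$. For the expectation, use $E\|z_{\mathcal I}\|_2^2\le\tau^2k/n$ and sum over $j$. ∎

Under Condition 3, $p=o(n)$, so $\|U-W\|_2=O_P(\sqrt n)$. Lemma 1 and (A1) then give

$$
\|R\|_F\le\frac{2\|U-W\|_2\|XH\|_F+2\|XH\|_F^2}n=O_P\Big(\sqrt{\frac{pk+\omega\ell}n}\Big)=o_P(\delta_n).\tag{A5}
$$

### A.2 | The noise matrix

**Lemma 2.**—*Let $\mathbf u,\mathbf w$ be independent centered normal vectors, with the eigenvalues of $A+D$ in $[1/\tau,\tau]$. Let $L\le\log p$ be any sequence with $L\to\infty$ and $L/n\to0$. Fix $\epsilon\in(0,1)$. The following hold uniformly in $\alpha$.*

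*(i) $EN_\alpha=0$ and $EN_{\alpha,ij}^2\le C/n$.*

*(ii) If $t\ge\sqrt{2(v_\alpha+\epsilon)L/n}$, then $E\|\mathcal T_tN_\alpha\|_F^2\le C(p+p^2e^{-L})/n$.*

*(iii) Under Condition 4, $E\|\mathcal T_{(1-\epsilon)\lambda_\alpha}N_\alpha\|_F^2\big/(p^2e^{-L}L/n)\to\infty$.*

*(iv) If $p\le n$ and $f$ is 1-Lipschitz in Frobenius norm, then $\operatorname{Var}f(N_\alpha)\le C/n$.*

*Proof.* Put $\gamma=1-\alpha$. The entry $N_{\alpha,ij}$ is the centered average of $n$ copies of $u_iu_j+w_iw_j+\gamma(u_iw_j+w_iu_j)$. This variable has bounded subexponential norm, which proves (i). By the normal fourth-moment formula, its variance is $\sigma_{ij}^2=g_{ij}+f_{ij}$, where

$$
g_{ij}=A_{ii}A_{jj}+D_{ii}D_{jj}+\gamma^2(A_{ii}D_{jj}+D_{ii}A_{jj}),\qquad f_{ij}=A_{ij}^2+D_{ij}^2+2\gamma^2A_{ij}D_{ij}.
$$

Since $\gamma^2\le1$, $g_{ij}$ is a positive semidefinite bilinear form in $(A_{ii},D_{ii})$ and $(A_{jj},D_{jj})$. Therefore $g_{ij}\le\max_jg_{jj}=v_\alpha$. Also $f_{ij}\ge0$ and $\sum_{i,j}f_{ij}\le4\tau^2p$. The centered variable has cumulant generating function

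$$
\sigma_{ij}^2z^2/2+O(|z|^3)\quad\text{as }z\to0,\tag{A6}
$$

uniformly in $i,j,\alpha$.

For (ii), it suffices to take $t=\sqrt{2cL/n}$ with $c=v_\alpha+\epsilon$. Only $O(p)$ pairs have $f_{ij}>\epsilon/2$, and they contribute $O(p/n)$. For the others, $\sigma_{ij}^2\le c-\epsilon/2$, so (A6) is at most $t^2/(2c)$ at $z=\pm t/c$. Using $x_+^2\le\eta^{-2}e^{\eta x}$ with $\eta=nt/c$, we get

$$
E(\pm N_{\alpha,ij}-t)_+^2\le\eta^{-2}e^{-nt^2/(2c)}=\frac c{2nL}e^{-L}.
$$

Summation proves (ii).

For (iii), apply Condition 4 to a gene attaining $v_\alpha$. It gives a set $J$ of at least $pe^{-o(L)}$ genes with $\sigma_{ij}^2\ge g_{ij}\ge(1-\epsilon/2)v_\alpha$ for $i,j\in J$. Along any sequence of such pairs and of values $\alpha$, put $\xi_n=\sqrt{n/L}\,N_{\alpha,ij}/\sigma_{ij}$. By (A6), $L^{-1}\log Ee^{Lz\xi_n}\to z^2/2$ for every real $z$. The Gärtner–Ellis theorem$^{22}$ then gives $L^{-1}\log\Pr(\xi_n>x)\to-x^2/2$ for $x>0$. Taking $x^2=2-\epsilon$ shows that, uniformly over these pairs,

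$$
\Pr\{N_{\alpha,ij}>(1-\epsilon/2)\lambda_\alpha\}\ge e^{-\{1-\epsilon/2+o(1)\}L}.
$$

The expectation in (iii) is thus at least $(\epsilon\lambda_\alpha/2)^2p^2e^{-L}e^{\epsilon L/2-o(L)}$. This suffices, since $v_\alpha\ge1/(2\tau^2)$.

For (iv), write $(U,W)=(\Xi_1A^{1/2},\Xi_2D^{1/2})$, where $\Xi=(\Xi_1,\Xi_2)$ has independent standard normal entries. The gradient of $f(N_\alpha)$ with respect to $\Xi$ has norm at most $C\|\Xi\|_2/n$. The Gaussian Poincaré inequality bounds the variance by $CE\|\Xi\|_2^2/n^2\le C(n+p)/n^2$. ∎

### A.3 | A quadratic approximation

Let $\partial(\Theta)$ be the subdifferential of $\|\Theta^-\|_1$. Its elements are the symmetric matrices with zero diagonal and entries in $[-1,1]$ that equal $\operatorname{sign}(\theta_{ij})$ at nonzero off-diagonal entries. It is monotone entry by entry:

$$
(Z_{ij}-Z'_{ij})(\theta_{ij}-\theta'_{ij})\ge0\quad\text{for }Z\in\partial(\Theta),\ Z'\in\partial(\Theta').\tag{A7}
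$$

In the spirit of Bellec and Kuchibhotla,$^{13}$ define for symmetric $N$

$$
\Phi(N,\lambda)=\operatorname*{argmin}_{\Delta=\Delta^\top}\{\tfrac12\langle\Delta,\Sigma\Delta\Sigma\rangle+\langle N,\Delta\rangle+\lambda\|(\Theta^0+\Delta)^-\|_1\}.
$$

The minimizer $\Phi$ is characterized by

$$
Z(N,\lambda):=-(\Sigma\Phi\Sigma+N)/\lambda\ \in\ \partial(\Theta^0+\Phi).\tag{A8}
$$

Write $\Phi_\lambda=\Phi(0,\lambda)$, $Z_\lambda=Z(0,\lambda)$, and $b(\lambda)=\|\Phi_\lambda\|_F$.

**Lemma 3.**—*The following statements are deterministic.*

*(i) $\|\Phi(N,\lambda)-\Phi(N',\lambda')\|_F\le\|\Theta^0\|_2^2\{\|N-N'\|_F+|\lambda-\lambda'|\,\|Z(N,\lambda)\|_F\}$.*

*(ii) $b(\lambda)\le\|\Theta^0\|_2^2\lambda\sqrt s$ and $\|Z_\lambda\|_F\le\tau^2b(\lambda)/\lambda\le\tau^4\sqrt s$. The function $b$ is $\tau^6\sqrt s$-Lipschitz.*

*(iii) For $\eta\in(0,1)$, let $\mathcal B=\{(i,j):i=j\text{ or }|Z_{\lambda,ij}|>\eta\}$. Then*

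$$
\|\Phi(N,\lambda)-\Phi_\lambda\|_F\le\tau^2\{\|N_{\mathcal B}\|_F+\|\mathcal T_{(1-\eta)\lambda}N\|_F\}.
$$

*(iv) Suppose $\Delta=\mathcal G(\Sigma+N+R,\lambda)-\Theta^0$ exists, where $R$ is symmetric. Put $\Phi=\Phi(N,\lambda)$ and $\eta=\min(\|\Delta\|_F,\|\Phi\|_F)$. There are $c,C>0$, depending only on $\tau$, such that $\eta,\|R\|_F\le c$ implies $\|\Delta-\Phi\|_F\le C(\eta^2+\|R\|_F)$.*

*Proof.* (i) If $\lambda=\lambda'$, then by (A7) and (A8) the difference $\Psi$ of the two solutions satisfies $\langle\Psi,\Sigma\Psi\Sigma\rangle\le\|N-N'\|_F\|\Psi\|_F$. The general case follows because (A8) gives $\Phi(N,\lambda)=\Phi(N+(\lambda-\lambda')Z(N,\lambda),\lambda')$.

(ii) We have $\Phi(-\lambda Z^0,\lambda)=0$. Now use (i) and (A8).

(iii) Let $N'$ be zero on $\mathcal B$ and equal to $N-\mathcal T_{(1-\eta)\lambda}N$ elsewhere. Outside $\mathcal B$, the matrix $\Theta^0+\Phi_\lambda$ vanishes and $|Z_{\lambda,ij}-N'_{ij}/\lambda|\le1$. Hence $\Phi(N',\lambda)=\Phi_\lambda$ by (A8), and (i) applies.

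(iv) For symmetric $M$ with $\|M\|_F\le1/(2\tau)$, put

$$
Q(M)=(\Theta^0+M)^{-1}-\Sigma+\Sigma M\Sigma=\Sigma M(\Theta^0+M)^{-1}M\Sigma,
$$

so that $\|Q(M)\|_F\le2\tau^3\|M\|_F^2$. Optimality in (1) says that $\{(\Theta^0+\Delta)^{-1}-\Sigma-N-R\}/\lambda\in\partial(\Theta^0+\Delta)$. By (A7) and (A8),

$$
\langle(\Theta^0+\Delta)^{-1}-\Sigma+\Sigma\Phi\Sigma-R,\ \Delta-\Phi\rangle\ge0 .
$$

Let $x=\|\Delta-\Phi\|_F$. If $\eta=\|\Delta\|_F$, the first argument equals $Q(\Delta)-R-\Sigma(\Delta-\Phi)\Sigma$. Thus $x\le\tau^2\|Q(\Delta)-R\|_F$.

If $\eta=\|\Phi\|_F$, the first argument equals $(\Theta^0+\Delta)^{-1}-(\Theta^0+\Phi)^{-1}+Q(\Phi)-R$. For positive definite $\Theta_1,\Theta_2$ with difference $\Psi=\Theta_2-\Theta_1$,

$$
\langle\Theta_1^{-1}-\Theta_2^{-1},\Psi\rangle=\operatorname{tr}(\Theta_1^{-1}\Psi\Theta_2^{-1}\Psi)\ge\frac{\|\Psi\|_F^2}{\|\Theta_1\|_2\|\Theta_2\|_2}.
$$

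It follows that $x\le2\tau(2\tau+x)\|Q(\Phi)-R\|_F$, which gives the claim for small $c$. ∎

Define

$$
F(\alpha,\lambda)=\|\Phi(N_\alpha,\lambda)\|_F,\qquad \bar F(\alpha,\lambda)=\{EF(\alpha,\lambda)^2\}^{1/2}.
$$

Near the critical level $\lambda_\alpha$, noise and bias can be of the same size. The next lemma shows that the noise cannot cancel the bias to first order.

**Lemma 4.**—*Assume Conditions 1 and 3, and fix $0<c<K$. Then $\bar F(\alpha,\lambda)\ge b(\lambda)-o(\delta_n)$, uniformly over $\alpha\in[0,1]$ and $c\le\lambda/\sqrt{L/n}\le K$.*

*Proof.* Put $\Psi=\Phi(N_\alpha,\lambda)-\Phi_\lambda$ and $\zeta=Z(N_\alpha,\lambda)-Z_\lambda$. Let $e=\|E\Psi\|_F$ and $V^2=E\|\Psi\|_F^2$. By (A8), $\lambda E\zeta=-\Sigma(E\Psi)\Sigma$. Hence $\lambda\|E\zeta\|_F\le\tau^2e$ and

$$
e^2\le\tau^2\lambda\sum_{i,j}\{-E\Psi_{ij}\,E\zeta_{ij}\}.\tag{A9}
$$

Each $\zeta_{ij}$ is a $(\tau^4+1)/\lambda$-Lipschitz function of $N_\alpha$. By Lemma 2(iv), its variance is at most $\sigma^2:=C/L$.

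Consider a positive summand in (A9). It is off-diagonal, and we may suppose that $E\Psi_{ij}>0>E\zeta_{ij}$, the other case being symmetric. The Cauchy–Schwarz inequality gives

$$
E\Psi_{ij}\le(E\Psi_{ij}^2)^{1/2}\Pr(\Psi_{ij}>0)^{1/2}.
$$

By (A7), $\Psi_{ij}>0$ implies $\zeta_{ij}\ge0$. Chebyshev's inequality bounds the probability by $\sigma^2/(E\zeta_{ij})^2$, so the summand is at most $\sigma(E\Psi_{ij}^2)^{1/2}$. We use this bound for the at most $4\tau^8s$ entries with $|Z_{\lambda,ij}|>1/2$.

At any other entry, $(\Theta^0+\Phi_\lambda)_{ij}=0$. Then $\Psi_{ij}>0$ implies $Z(N_\alpha,\lambda)_{ij}=1$ and $\zeta_{ij}\ge1/2$. The probability is at most $4\sigma^2$, and the summand is at most $2\sigma|E\zeta_{ij}|(E\Psi_{ij}^2)^{1/2}$.

Summing with the Cauchy–Schwarz inequality gives $e^2\le C\sigma V(\lambda\sqrt s+e)$. We have $e\le V\le\bar F+b(\lambda)$, and both $b(\lambda)$ and $\lambda\sqrt s$ are $O(\delta_n)$. Therefore

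$$
b(\lambda)\le\bar F+e\le\bar F+CL^{-1/4}(\bar F+\delta_n).
$$

If $\bar F\le b(\lambda)$, the last term is $o(\delta_n)$. Otherwise there is nothing to prove. ∎

### A.4 | Completion of the proof

**Part (a).** Choose $\eta$ with $(1-\eta)(1+\epsilon)=1+\epsilon/2$. The set $\mathcal B$ in Lemma 3(iii) is nonrandom and has at most $p+\tau^8s/\eta^2$ elements. Since $p^2e^{-L}=m$, parts (i) and (ii) of Lemma 2 give

$$
E\|\Phi(N_\alpha,\lambda)-\Phi_\lambda\|_F^2\le Cm/n\quad\text{whenever }\lambda\ge(1+\epsilon)\lambda_\alpha.\tag{A10}
$$

Thus $F(\alpha,\lambda)\le\|\Theta^0\|_2^2\lambda\sqrt s+O_P(\sqrt{m/n})=o_P(1)$. Lemma 3(iv) and (A5) finish the proof of (a).

**Part (b).** Fix $\epsilon\in(0,1/2)$ and a large $K$.

*Step 1: concentration.* We claim that

$$
\sup_{\alpha\in[0,1],\ 0<\lambda\le K\sqrt{L/n}}|F(\alpha,\lambda)-\bar F(\alpha,\lambda)|=o_P(\delta_n).\tag{A11}
$$

At each point, $E(F-\bar F)^2\le2\operatorname{Var}F\le C/n$. Take an equally spaced $M\times M$ grid with $M=\lceil L^{1/4}\sqrt m\rceil$. The maximum deviation on the grid is $O_P(M/\sqrt n)=O_P(L^{-1/4}\delta_n)$. By Lemma 3(i),

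$$
|F(\alpha,\lambda)-F(\alpha',\lambda')|\le\tau^2\{|\alpha-\alpha'|\,\|N_0-N_1\|_F+p|\lambda-\lambda'|\},
$$

and $E\|N_0-N_1\|_F^2\le Cp^2/n$. Moving to the nearest grid point therefore changes $F$ and $\bar F$ by $O_P(p\sqrt{L/n}/M)$. This is $O_P(L^{-1/4}\delta_n)$ because $p\le m$, and (A11) follows.

*Step 2: small penalties.* By (A8), $\|\mathcal T_\lambda N_\alpha\|_F\le\tau^2F(\alpha,\lambda)$. This is the noise barrier$^{12}$ in the present setting. Lemma 2(iii) and (A11) show that $F(\alpha,\lambda)/\delta_n\to\infty$ in probability, uniformly over $\alpha$ and $\lambda\le(1-\epsilon)\lambda_\alpha$.

*Step 3: intermediate penalties.* For $(1-\epsilon)\lambda_\alpha\le\lambda\le K\sqrt{L/n}$, Lemma 4 and (A11) give $F\ge b(\lambda)-o_P(\delta_n)$ uniformly. If also $\lambda\ge(1+\epsilon)\lambda_\alpha$, then (A10) and (A11) give $F\le b(\lambda)+o_P(\delta_n)$ uniformly.

*Step 4: large penalties.* Put $t=\sqrt{2(\tau^2+1)L/n}$. The quantity $\|\mathcal T_tN_\alpha\|_F+\|\operatorname{diag}N_\alpha\|_F$ is convex in $\alpha$. By Lemma 2 at $\alpha=0$ and $\alpha=1$, its supremum is $O_P(\sqrt{m/n})$.

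For $\lambda\ge K\sqrt{L/n}\ge2t$, apply Lemma 3(iii) with $\eta=1/2$. The set $\mathcal B$ has at most $4\tau^4b(\lambda)^2/\lambda^2$ off-diagonal elements, and $|N_{\alpha,ij}|\le t+|(\mathcal T_tN_\alpha)_{ij}|$. Uniformly over $\alpha$ and these $\lambda$,

$$
|F(\alpha,\lambda)-b(\lambda)|\le C'b(\lambda)/K+o_P(\delta_n),
$$

where $C'$ depends only on $\tau$.

*Step 5: conclusion.* Let $\underline b(t)=\inf_{\lambda\ge t}b(\lambda)$. By Lemma 3(ii), $\underline b$ is $\tau^6\sqrt s$-Lipschitz and $\underline b(\lambda_\alpha)=O(\delta_n)$. Steps 2 to 4 give, uniformly in $\alpha$,

$$
(1-C'/K)\,\underline b((1-\epsilon)\lambda_\alpha)-o_P(\delta_n)\le\inf_{\lambda>0}F(\alpha,\lambda)\le(1+C'/K)\,\underline b((1+\epsilon)\lambda_\alpha)+o_P(\delta_n).
$$

As $\epsilon$ and $K$ are arbitrary, $\inf_\lambda F(\alpha,\lambda)=\underline b(\lambda_\alpha)+o_P(\delta_n)$ uniformly.

Apply Lemma 3(iv) first at near-minimizers of $F(\alpha,\cdot)$, and then at near-minimizers of $\|\hat\Theta_{\alpha,\cdot}-\Theta^0\|_F$. With probability tending to one, the two infima differ by at most $C(\delta_n^2+\|R\|_F)$ for every $\alpha$. This is $o_P(\delta_n)$ by (A5). The same argument with $N=R=0$ gives

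$$
\inf_{\lambda\ge\lambda_\alpha}\|\Theta_\lambda-\Theta^0\|_F=\underline b(\lambda_\alpha)+O(\delta_n^2).
$$

This proves (b). ∎

### A.5 | Proof of Corollary 1

By optimality, $Z^*=-\Sigma\Delta^*\Sigma$ equals $Z^0$ on $\mathcal A_0$, and elsewhere $Z^*_{ij}$ is a subgradient of $|\cdot|$ at $\Delta^*_{ij}$. Hence $\|\Delta^*\|_F\ge\sqrt s/\tau^2$ and $\|\Delta^*\|_\infty\le\|\Theta^0\|_{L_1}^2$.

Put $\bar\lambda=\theta_{\min}/\|\Theta^0\|_{L_1}^2$. For $\lambda<\bar\lambda$, adding $\lambda\Delta^*$ to $\Theta^0$ changes the sign of no edge, so $\Phi_\lambda=\lambda\Delta^*$ by (A8). Lemma 3(ii) then gives $\|\Delta^*\|_F\le\tau^2\sqrt s$.

For any $\lambda$, each edge has either $|\Phi_{\lambda,ij}|\ge\theta_{\min}$ or $|Z_{\lambda,ij}|=1$. Consequently,

$$
b(\lambda)\ge\sqrt{s/2}\,\min(\theta_{\min},\lambda/\tau^2).
$$

For $\lambda\ge\bar\lambda$, this is at least $\bar\lambda\sqrt{s/2}/\tau^2$, and $\bar\lambda/\lambda_0\to\infty$. Thus $\underline b(\lambda_\alpha)=\lambda_\alpha\|\Delta^*\|_F$ for all $\alpha$. This quantity is of exact order $\delta_n$ because $p=O(s)$, so Step 5 gives the result. ∎

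## APPENDIX B

## PROOF OF THEOREM 2

In this appendix, $L=\log(p/d)$. Condition 5 implies that $L\to\infty$ and $d\sqrt{L/n}\to0$.

### B.1 | Upper bounds

Put $\gamma=\sqrt{\ell/n}$. Intersect the event of Lemma 1 with the event that

$$
\|N_\alpha\|_\infty,\quad \|N_\alpha\Theta^0\|_\infty\quad(\alpha=0,1),\qquad \|(U-W)^\top X/n-B^{0\top}\Sigma_x\|_\infty
$$

are all at most $C\gamma$. The intersection has high probability, uniformly over $\mathcal P$. Since $|\theta^0_{ij}|\le1$, truncation cannot increase the loss, and it bounds the loss by $4p^2$. The complementary event therefore contributes $O(p^2e^{-4\ell})=o(\psi_n)$ to the risk. We work on the intersection from now on.

*The initial estimate.* Since $S\Theta^0-I=N_0\Theta^0$, the column $\Theta^0_j$ is feasible in Step 1 of Section 2.5. The column error $h$ thus satisfies $\|h\|_1\le2\sqrt{d+1}\|h\|_2$ and $\|Sh\|_\infty\le C\gamma$. Hence

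$$
\|h\|_2^2/\tau\le h^\top\Sigma h\le C\gamma\|h\|_1+C\gamma\|h\|_1^2 .
$$

As $d\gamma\to0$, we get $\|h\|_2\le C\sqrt d\,\gamma$ and $\|h\|_1\le Cd\gamma$. Symmetrization at most doubles the error in the norm that defines it. So $\Delta=\tilde\Theta-\Theta^0$ satisfies

$$
\|\Delta\|_2\le\|\Delta\|_{L_1}\le Cd\gamma,\qquad \max_j\|\Delta_j\|_2\le C\sqrt d\,\gamma .
$$

In particular, $\|\tilde\Theta\|_2\le C$ and $\|\tilde\Theta\|_{L_1}\le C\sqrt d$.

*The debiased estimate.* Write $R=R'+R''$ with $R'=B^{0\top}\Sigma_xH+H^\top\Sigma_xB^0$. Since $\|B^{0\top}\Sigma_x\|_2\le\tau$, we have $\|R'\|_F\le2\tau\|H\|_F$. By (A1) and Lemma 1, $\|R''\|_\infty\le Ck\gamma^2$. Expansion gives

$$
T_\alpha-\Theta^0=-N^\circ-E_1-E_2,
$$

where $N^\circ=\Theta^0N_\alpha\Theta^0$, $E_2=\alpha\tilde\Theta R'\tilde\Theta$, and

$$
E_1=\Delta\Sigma\Delta+\Delta N_\alpha\Theta^0+\Theta^0N_\alpha\Delta+\Delta N_\alpha\Delta+\alpha\tilde\Theta R''\tilde\Theta .
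$$

The preceding bounds give $\|E_1\|_\infty\le\eta_n:=Cdk\gamma^2=o(t)$. If $\alpha=0$, then $E_2=0$. If $\alpha=1$ and $\kappa=0$, Lemma 1 bounds the second moment of $\|E_2\|_F$ on our event by $C(pk+\omega\ell)/n=o(\psi_n)$.

*Thresholding.* The matrix $N^\circ$ is the noise matrix formed from $\Theta^0\mathbf u$ and $\Theta^0\mathbf w$, whose covariance matrices add to $\Theta^0$. Their explained fractions $(\Theta^0A\Theta^0)_{jj}/\theta^0_{jj}$ lie in $[\rho,1-\rho]$. The level (3) for this pair is therefore at most $\nu$ when $\alpha=1$, and at most one when $\alpha=0$.

Soft-thresholding is 1-Lipschitz and moves each entry by at most $t$. Treating $\mathcal A_0$ and its complement separately, the Frobenius error of the final estimate is at most

$$
t\sqrt{pd}+\eta_n\sqrt{p(d+1)}+\|N^\circ_{\mathcal A_0}\|_F+\|\mathcal T_{t-\eta_n}N^\circ\|_F+\|E_2\|_F .
$$

By Lemma 2, the third and fourth terms have second moments $O(pd/n)=o(\psi_n)$. The risk is thus at most $\{v+\epsilon+o(1)\}\psi_n$. Letting $\epsilon\downarrow0$ proves both upper bounds.

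### B.2 | Lower bounds

We adapt the prior with one spike per block from the normal means problem.$^{14}$ Two additions are needed. The degree constraint must be respected, and each edge must be divided among $\Sigma_x$, $D$, and $B^0$ in the least detectable way.

*The prior.* Fix $\epsilon\in(0,1/2)$ and $r\in(\rho,1/2)$, and put $v=r^2+(1-r)^2$. Choose disjoint sets of genes $J,I_1,\dots,I_d$ with

$$
|J|=\lfloor(1-\epsilon)p/2\rfloor,\qquad |I_g|=\lfloor p/(2d)\rfloor .
$$

A *slot* is a pair $e=(i,g)\in J\times\{1,\dots,d\}$. A *configuration* assigns to each slot $(i,g)$ a partner $j\in I_g$, using no partner more than $d$ times. Configurations exist because $d|I_g|\ge|J|$. The prior is uniform over them.

Mark a fixed set of slots, to be chosen below. Let $\chi_e=1$ and $v_e=1$ for marked slots, and let $\chi_e=0$ and $v_e=v$ for the others. For a slot $e=(i,g)$ with partner $j$, put

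$$
\beta_e=\sqrt{2(1-\epsilon)v_eL/n},\qquad G_e=\beta_e(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).
$$

Define a jointly normal model with $p$ regulators by

$$
\Theta^0=I-\sum_eG_e,\qquad \Sigma_x=I+r\sum_e\frac{G_e}{v_e},
$$

$$
B^0=\sqrt r\Big\{I+(1-r)\sum_e\chi_eG_e\Big\},\qquad D=\Sigma-B^{0\top}\Sigma_xB^0 .
$$

The other $q-p$ regulators are independent standard normal variables with zero coefficients.

The graph has degree at most $d$, and $\theta^0_{jj}=1$. Each sum above has spectral norm $O(d\sqrt{L/n})=o(1)$. Thus $\Sigma,\Sigma_x,B^0,A,D$ are within $o(1)$ in spectral norm of $I,I,\sqrt rI,rI,(1-r)I$, respectively.

With no marked slots, $B^0$ has one nonzero entry per column and none is weak, so the model belongs to $\mathcal P$. It also belongs to $\mathcal P$ if $k\ge d+1$ and at most $\omega/2$ slots are marked.

*The information in one slot.* Fix $e=(i,g)$ and reveal the partners of all other slots. At most $|J|/d$ genes of $I_g$ are then unavailable. The partner of $e$ is uniform over the remaining $M$ genes, where

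$$
M\ge\frac{\epsilon p}{2d}-1\ge\frac\epsilon4e^L .
$$

Let $P_j$ be the law of the sample when the partner is $j$. Let $P_0$ be the law obtained by deleting $G_e$ from all the sums. Passing from $P_0$ to $P_j$ changes $\Sigma_x$, $B^0$, and $\Sigma$ by

$$
rG_e/v_e,\qquad \sqrt r(1-r)\chi_eG_e,\qquad G_e+o(\beta_e),
$$

where remainders are in Frobenius norm and are uniform over configurations. The change in $D$ is therefore

$$
\{1-r^2/v_e-2r(1-r)\chi_e\}G_e+o(\beta_e)=(1-r)^2G_e/v_e+o(\beta_e).
$$

A small change $\Gamma$ in a normal covariance matrix $V$ has Kullback–Leibler divergence $\{1/4+o(1)\}\|V^{-1/2}\Gamma V^{-1/2}\|_F^2$. Apply this to $\mathbf x$ and to $\mathbf y$ given $\mathbf x$, and add the divergence due to the conditional mean. Since $\|G_e\|_F^2=2\beta_e^2$,

$$
\mathrm{KL}(P_j\|P_0)=\frac{n\beta_e^2}2\Big\{\frac{r^2+(1-r)^2}{v_e^2}+2r(1-r)\chi_e+o(1)\Big\}=\{1-\epsilon+o(1)\}L .
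$$

The last equality holds because the braces equal $1/v_e+o(1)$ for both kinds of slot.

Let $\Lambda_j=dP_j/dP_0$. Let $V$ now be the joint covariance matrix of $(\mathbf x,\mathbf y)$ under $P_0$, and $\Gamma$ its change. The matrix $V$ is well conditioned, so

$$
\operatorname{Var}_{P_j}(\log\Lambda_j)=\frac n2\|V^{-1/2}\Gamma V^{-1/2}\|_F^2=O(L).
$$

By Chebyshev's inequality, $\Lambda_j\le e^{(1-\epsilon/2)L}$ with $P_j$-probability tending to one.

*The Bayes risk.* The mixture $\bar P=M^{-1}\sum_jP_j$ has density $\bar\Lambda=M^{-1}\sum_j\Lambda_j$ with respect to $P_0$. Hence $\bar P(\bar\Lambda<e^{-\epsilon L/4})\le e^{-\epsilon L/4}$.

The posterior probabilities are $\pi_j=\Lambda_j/(M\bar\Lambda)$. For the true partner $j^*$, we conclude that $\pi_{j^*}\le(4/\epsilon)e^{-\epsilon L/4}$ with probability tending to one. Thus

$$
E\sum_j\pi_j^2=E\pi_{j^*}=o(1),
$$

uniformly over slots and revealed partners.

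The Bayes risk for the entries $\{\theta^0_{ij},\theta^0_{ji}:j\in I_g\}$ is $2\beta_e^2(1-E\sum_j\pi_j^2)$. Revealing partners can only lower a Bayes risk, and different slots involve disjoint entries. Every estimator based on $(X,Y)$ therefore has average risk at least

$$
\{1-o(1)\}\sum_e2\beta_e^2=\{1-o(1)\}(1-\epsilon)^2\,\psi_n\,\{v+(1-v)f\},\tag{B1}
$$

where $f$ is the fraction of slots that are marked.

*Conclusion.* Marking no slots gives $f=0$. If $k\ge d+1$, we may instead mark $\min(\lfloor\omega/2\rfloor,d|J|)$ slots, which gives $\liminf f\ge\min(\kappa,1)$. Letting $\epsilon\downarrow0$ and $r\downarrow\rho$ in (B1) proves the lower bounds in (a) and (b).

For $\mathcal M_Y$, mark every slot. The derivation of (B1) did not use membership in $\mathcal P$, and it applies in particular to estimators based on $Y$. Their risk depends only on $\Theta^0$. Every $\Theta^0$ in the prior occurs in $\mathcal P$, with $B^0=\sqrt rI$, $\Sigma_x=\Sigma$, and $D=(1-r)\Sigma$. Hence $\liminf\mathcal M_Y/\psi_n\ge1$.

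The final assertion of the theorem follows from these bounds and $\mathcal M_{XY}\le\mathcal M_Y$. ∎
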